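\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\T}{\mathbb{T}^2}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fm}{\mathfrak m}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\curv}{curv}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
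\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\numberwithin{equation}{section}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}[defin]{Remark}
\newtheorem{theorem}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{proposition}[defin]{Proposition}
\newtheorem{corollary}[defin]{Corollary}

\title[Curvature distributions of generalized Gauss graphs]{Curvature distributions of generalized Gauss graphs and a Lavrentiev gap for the Canham--Helfrich energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The joint distributions of position, normal, and curvature carried by closed special generalized Gauss graphs are characterized, up to normalization and closure: the only restriction on them is Stokes' theorem. In particular, every compactly supported distribution of principal curvatures can be approximated. Two applications are given. A curvature functional is lower semicontinuous on these graphs if and only if its integrand is polyconvex. The Canham--Helfrich problem with prescribed area $a$, prescribed volume, and the bound $\int K^2\leq c$ has, for large areas in large containers, a Lavrentiev gap of order $a$ with respect to immersed surfaces exactly when $16c<H_0^4a$.
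\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Since the work of Canham \cite{Can} and Helfrich \cite{Hel}, the shape of a lipid vesicle has been described by minimizing, at fixed area and enclosed volume, the bending energy
\begin{equation}\label{CH}
\cE(M)\coloneqq\int_M\big(\alpha_H(H-H_0)^2-\alpha_KK\big)\,\de\cH^2 .
\end{equation}
Here $H=\kappa_1+\kappa_2$ and $K=\kappa_1\kappa_2$ are the mean and Gaussian curvatures of the closed oriented surface $M$, and $H_0\in\R$ is the spontaneous curvature. The integrand is coercive when
\begin{equation}\label{constants}
4\alpha_H>\alpha_K>0 .
\end{equation}

To obtain minimizers one has to weaken the notion of surface. This can be done with Sobolev parametrizations \cite{CV,MS} or with curvature varifolds \cite{BLS}. Kubin, Lussardi, and Morandotti \cite{KLM} use the \emph{generalized Gauss graphs} of Anzellotti, Serapioni, and Tamanini \cite{AST}, which are integral currents in $\R^3\times\Sph$ modeled on the graph of the Gauss map. They prove existence in the whole range \eqref{constants}. Their tools are two theorems of Delladio (see \cite{Del} and \cite[Theorems~2.4 and~2.5]{KLM}). The first gives lower semicontinuity for convex integrands. The second gives compactness of \emph{special} generalized Gauss graphs, and to apply it they add the technical constraint
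\begin{equation}\label{technical}
\int K^2\leq c .
\end{equation}

The energy, the area, the volume, and the integral in \eqref{technical} are all linear functions of one object: the joint distribution $\mu_\Sigma$ of the position, the normal, and the shape operator of the generalized Gauss graph $\Sigma$. This suggests the following question.
\begin{center}
\emph{Which distributions of curvature can a closed generalized Gauss graph have?}
\end{center}
Smooth surfaces are rigid in this respect. For instance, their principal curvatures can be constant only if they are equal or one of them vanishes. Since special generalized Gauss graphs have neither edges nor concentrated curvature, one might expect them to inherit a quantitative form of this rigidity.

We show that they do not. The identity $\partial\Sigma=0$ imposes linear conditions on $\mu_\Sigma$, and we call a measure \emph{closed} if it satisfies them. Our main result, Theorem~\ref{thm_main}, says that every closed measure with compact support is a limit of multiples of measures $\mu_{\Sigma_j}$, where the $\Sigma_j$ are closed, special, piecewise smooth, and have uniformly bounded curvature. It has three consequences.
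\begin{itemize}
\item Every compactly supported distribution of principal curvatures can be approximated (Theorem~\ref{thm_law}). Thus a closed generalized Gauss graph can have $(\kappa_1,\kappa_2)$ arbitrarily close in mean to $(2,1)$, or to $(1,-1)$.
\item A curvature functional is lower semicontinuous on closed special generalized Gauss graphs if and only if its integrand is polyconvex (Theorem~\ref{thm_lsc}). The new part is necessity. For subquadratic integrands, convexity itself is necessary.
\item The constraint \eqref{technical} can separate the problem of \cite{KLM} from the classical one (Theorem~\ref{thm_gap}). We compute the minimal energy per unit area for large area $a$ in a large container. If $16c\geq H_0^4a$, round spheres are asymptotically optimal. If $16c<H_0^4a$, the minimizers have less energy than every closed immersed competitor, by an amount proportional to $a$.
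\end{itemize}

The closest earlier results concern first derivatives. For curves, the approximation of closed measures by closed curves belongs to the theory of Ma\~n\'e's holonomic measures \cite{Man}, see \cite[Theorem~31]{Ber}. Rios-Zertuche \cite{RZ} treats parametrized cycles of higher dimension. Burago and Ivanov \cite{BI} found chains with a nearly prescribed distribution of tangent planes. De Rosa, Lei, and Young \cite{DLY} constructed such chains as Lipschitz multigraphs. They deduced that a function of the gradient is polyconvex if and only if it is quasiconvex, in the sense of \cite{DFS}, for $Q$-valued maps for every $Q$. Theorem~\ref{thm_lsc} is the counterpart of their result for curvatures, and the idea that unbounded multiplicity forces polyconvexity comes from \cite{BI,DLY}.

These constructions do not yield Gauss graphs, because the second component of a Gauss graph must be exactly normal to the first one almost everywhere. In higher order jet spaces, del Pino and Toussaint \cite{dPT} approximate arbitrary formal sections by multivalued ones, but their sheets fold back, which the orientation of a generalized Gauss graph forbids. We proceed differently. By duality, a closed measure is approximately a \emph{difference} of smooth closed surfaces. We then bend the positive surfaces slightly in $C^2$, so that they contain the negative ones, and cut the latter out. The places where we bend are selected by Hall's marriage theorem.

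The paper is organized as follows. Section~\ref{sec:prelim} recalls generalized Gauss graphs and introduces their jet measures. Section~\ref{sec:main} contains the characterization. Section~\ref{sec:appl} deals with lower semicontinuity and with the Canham--Helfrich problem.

\subsection{Meaning for the membrane model and outlook}
A bound such as \eqref{technical} is introduced for the sake of compactness, but when it is active it selects a preferred value of $K$. Together with $H_0$, this selects a preferred pair of principal curvatures, which may belong to no smooth surface. Generalized Gauss graphs can nevertheless approach this pair, because many nearly coincident sheets can be reconnected at almost no cost. Our construction uses very many sheets, and we do not estimate their number. It would be interesting to know the smallest area at which the gap appears.

\section{Generalized Gauss graphs and their jet measures}\label{sec:prelim}

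For currents we follow \cite{Fed}. Unless otherwise stated, measures are finite and positive.

\subsection{Jet measures}
Let $X$ be $\R^3$ or $\T\times\R$, where $\T=\R^2/\mathbb Z^2$. The second case is needed only for Theorem~\ref{thm_lsc}. The manifold of $2$-jets of oriented surfaces in $X$ is
\[
J\coloneqq\{\zeta=(x,y,S): x\in X,\ y\in\Sph,\ S\in\Sym(y^\perp)\}.
\]
An oriented immersed surface with normal $\nu$ has the jet $(x,\nu,\de\nu)$ at each of its points. On $J$ we put $H\coloneqq\tr S$ and $K\coloneqq\det S$, and we let $\kappa=(\kappa_1,\kappa_2)$, with $\kappa_1\geq\kappa_2$, be the eigenvalues of $S$. We give $J$ the distance and the volume induced by $X\times\R^3\times\R^{3\times3}$, and we identify an absolutely continuous measure with its density. The closed $\delta$-neighborhood of $Z\subseteq J$ is denoted by $Z^\delta$. For $\Omega\subseteq\R^3$ open, $J_\Omega\coloneqq\{\zeta\in J:x\in\Omega\}$.

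If $(v_1,v_2,y)$ is a positive orthonormal basis, we set
\[
\xi(x,y,S)\coloneqq(v_1,Sv_1)\wedge(v_2,Sv_2).
\]
For fixed $(x,y)$, the functions $S\mapsto\langle\omega,\xi\rangle$, with $\omega$ a $2$-covector, are exactly the affine functions of $(S,\det S)$. Moreover $|\xi|^2=1+|S|^2+K^2$. The contact form $\varphi\coloneqq\sum_iy_i\,\de x_i$ and its differential vanish on the plane of $\xi$.

We denote by $\cG(\Omega)$ the set of \emph{closed special generalized Gauss graphs}, that is, of the compactly supported elements without boundary of the class $\curv_2^*(\Omega)$ of \cite{KLM}. Explicitly, these are the integer rectifiable $2$-currents $\Sigma=\llbracket G,\eta,\beta\rrbracket$ with compact support in $\Omega\times\Sph$ and $\partial\Sigma=0$ such that the component $\eta_0$ of $\eta$ in $\bigwedge_2\R^3_x$ is almost everywhere a positive multiple of $*y$.

The form $\varphi$ vanishes on the tangent planes of such a current. So does $\de\varphi$, since $\Sigma(g\,\de\varphi)=-\Sigma(\de g\wedge\varphi)=0$ for all smooth $g$. Hence $\eta/|\eta_0|=\xi(x,y,S(x,y))$ for a unique symmetric $S(x,y)$. The \emph{jet measure} $\mu_\Sigma$ is the image of $|\eta_0|\beta\,\cH^2|_G$ under $(x,y)\mapsto(x,y,S(x,y))$. Thus
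\begin{equation}\label{current}
\Sigma(\omega)=\int_J\langle\omega,\xi\rangle\,\de\mu_\Sigma\qquad\text{for every $2$-form $\omega$.}
\end{equation}
We write $I_f(\Sigma)\coloneqq\int f\,\de\mu_\Sigma$. The area $\cA$, the volume $\cV$, and the energy $\cE$ of \cite{KLM} are the functionals $I_f$ with $f=1$, $f=\frac13x\cdot y$, and $f=\alpha_H(H-H_0)^2-\alpha_KK$, respectively.

\begin{defin}
A compactly supported measure $\mu$ on $J$ is \emph{closed} if
\begin{equation}\label{closed}
\int_J\langle\de\omega,\xi\rangle\,\de\mu=0\qquad\text{for every smooth $1$-form $\omega$ on $X\times\Sph$.}
\end{equation}
\end{defin}

\subsection{Patchworks and their averages}
By a \emph{closed surface} we mean a smooth immersion into $X$ of a compact oriented surface without boundary, not necessarily connected.

\begin{defin}
A \emph{patchwork} $P$ consists of a smooth immersion $\iota\colon\widetilde M\to X$ of an oriented surface, with normal $\nu$, and of a relatively compact open set $M\subseteq\widetilde M$, such that the current $\Sigma_P\coloneqq(\iota,\nu)_\#\llbracket M\rrbracket$ has no boundary. We let $\mu_P$ be the image of the area measure of $M$ under the jet map.
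\end{defin}

Closed surfaces are patchworks, and so are finite disjoint unions of patchworks. If $X=\R^3$, then $\Sigma_P\in\cG(\R^3)$ and $\mu_{\Sigma_P}=\mu_P$. Indeed, almost everywhere on the overlap of two sheets of $\Sigma_P$ the tangent planes agree, and so do the orientations, both being determined by $y$. Hence no cancellation occurs.

For $Z\subset J$ compact, let $\cC(Z)$ be the set of weak limits of sequences $t_j\mu_{P_j}$, where $t_j>0$ and the $P_j$ are patchworks with $\spt\mu_{P_j}\subseteq Z^{\delta_j}$ and $\delta_j\to0$. By diagonal arguments, $\cC(Z)$ is closed under weak limits and $\cC(Z)=\bigcap_{\delta>0}\cC(Z^\delta)$.

An orientation preserving diffeomorphism $F$ of $X$ induces diffeomorphisms of $X\times\Sph$ and of $J$. We call the latter $\widehat F$. If $P$ is a patchwork, so is $FP$, and
\begin{equation}\label{transform}
\mu_{FP}=\widehat F_\#(a_F\,\mu_P),
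\end{equation}
where $a_F(x,y)>0$ is the Jacobian of $F$ along $y^\perp$. An \emph{average} of $P$ is a measure
\[
\int\mu_{F_gP}\,\de\lambda(g),
\]
where $(F_g)$ is a smooth family of such diffeomorphisms, indexed by a closed Euclidean ball, and $\lambda$ is a measure on that ball. Averaging regularizes, as in de Rham's smoothing of currents \cite{dR}.

\begin{lemma}\label{lem_reg}
Let $Z\subset J$ be compact. For small $\eps>0$ there are linear operators $\cR_\eps$, acting on measures supported in $Z$, with the following properties.
\begin{itemize}
\item[(i)] $\cR_\eps\mu=\int(\widehat F_g)_\#(a_{F_g}\mu)\,\de\lambda_\eps(g)$ for a family $(F_g)$ as above. In particular, $\cR_\eps\mu_P$ is an average of $P$.
\item[(ii)] $\cR_\eps\mu$ has the density $\int k_\eps(\cdot,\zeta)\,\de\mu(\zeta)$, where $k_\eps\geq0$ is smooth, $k_\eps(\zeta,\zeta)>0$, and $k_\eps(\zeta',\zeta)=0$ if $\operatorname{dist}(\zeta',\zeta)>C\eps$. In particular, $\cR_\eps$ turns weakly convergent sequences into uniformly convergent ones.
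\item[(iii)] $\cR_\eps\mu\wto\mu$ as $\eps\to0$. The convergence is uniform if $\mu$ has a continuous density.
\end{itemize}
\end{lemma}

\begin{proof}
Choose compactly supported vector fields $V_1,\dots,V_d$ on $X$ whose $2$-jets span all $2$-jets of vector fields at every point of the projection of $Z$. For small $g\in\R^d$, the map $F_g(x)\coloneqq x+\sum_ig_iV_i(x)$ is a diffeomorphism. For $\zeta=(x,y,S)\in Z$, the map $g\mapsto\widehat F_g(\zeta)$ is a submersion at $g=0$. Indeed, translations move $x$, infinitesimal rotations about $x$ move $y$, and the fields $q(\cdot-x)\,y$, with $q$ a quadratic form, move $S$ alone.

By compactness, $(g,\zeta)\mapsto(\widehat F_g(\zeta),\zeta)$ is a submersion for small $g$ and for $\zeta$ near $Z$. Let $\lambda_\eps$ be a probability measure with smooth density, supported in $\{|g|\leq\eps\}$ and positive at $0$, and define $\cR_\eps$ by (i). Integration along the fibers of the submersion gives (ii). Finally, $\widehat F_g\to\mathrm{id}$ and $a_{F_g}\to1$ locally smoothly as $g\to0$, which gives (iii).
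\end{proof}

For $U\subseteq J$ open, a closed surface is \emph{in $U$} if all its jets lie in $U$. We let $\langle U\rangle\subseteq U$ be the set of all jets of closed surfaces in $U$. This set is open, by the submersion property in the proof above. We say that an open set $O$ is \emph{filled} if $\langle O\rangle=O$. In that case, by compactness,
\begin{equation}\label{filled}
\text{every compact subset of $O$ is contained in $\langle U\rangle$ for some open $U\Subset O$.}
\end{equation}
The set $J_\Omega$ is filled: take a small sphere through $x$ with normal $y$ there, write it as a graph near $x$, and add a quadratic form multiplied by a cut-off function. If $X=\T\times\R$, the set $J^+\coloneqq\{y_3>0\}$ is filled by graphs of periodic functions.

\section{Realization of closed measures}\label{sec:main}

\subsection{Technical lemmas}
We first show that a closed surface can be subtracted from a patchwork, provided that the latter is much more abundant in $J$.

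\begin{lemma}\label{lem_cut}
There is an absolute constant $\theta\in(0,1)$ with the following property. Let $\sigma$ be an average of a patchwork with domain $M$, and let $\sigma^\circ\leq\sigma$ be the contribution of a compact set $M^\circ\subseteq M$. If $\tau$ is an average of a closed surface and $\tau\leq\theta\sigma^\circ$, then $\sigma-\tau\in\cC(\spt\sigma)$. In particular, $\sigma\in\cC(\spt\sigma)$.
\end{lemma}

\begin{proof}
Put $m\coloneqq1250$ and $\theta\coloneqq1/(32m)$. Let $r>0$ be small.

\emph{Step 1: discretization.} Let $\lambda$ and $\lambda'$ be the parameter measures of $\sigma$ and $\tau$. Split their supports into finitely many Borel cells. We take the cells so small that, as the parameter varies in one of them, the jet at any given point of the surface moves by at most $r^3/2$ and the area element changes at most by a factor $1+r$. Pick a parameter in each cell, and let $q=q(r)$ be a large integer.

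For each cell of $\lambda$ take $\lceil q\lambda(\text{cell})\rceil$ copies of the corresponding patchwork. Their disjoint union is a patchwork $P_r$, and we call $P_r^\circ$ the union of the copies of $M^\circ$. For each cell of $\lambda'$ take $\lfloor q\lambda'(\text{cell})\rfloor$ copies of the corresponding closed surface, and call their union $N_r$. If $q(r)$ is large enough, then
\begin{equation}\label{discr}
q^{-1}\mu_{P_r}\wto\sigma,\qquad q^{-1}\mu_{N_r}\wto\tau\qquad\text{as }r\to0 .
\end{equation}
Moreover $\spt\mu_{P_r}\subseteq\spt\sigma$, and for every compact $E\subset J$
\begin{equation}\label{domination}
\mu_{N_r}(E)\leq2q\,\tau(E^{r^3/2})\leq2q\theta\,\sigma^\circ(E^{r^3/2})\leq4\theta\,\mu_{P_r^\circ}(E^{r^3}).
\end{equation}

On these surfaces we use the intrinsic distance, which is infinite between different components, and we denote closed discs by $D(p,s)$. All the surfaces come from two compact smooth families, so their geometry is bounded independently of $r$. In particular, for small $r$, a disc of radius $s\leq20r$ centered in $N_r$ or in $P_r^\circ$ has area between $2s^2$ and $4s^2$. In the second case it is a compact subset of the domain of $P_r$.

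\emph{Step 2: matching.} Let $\cN\subset N_r$ and $\cP\subset P_r^\circ$ be maximal sets of points with mutual distances at least $r$. Comparing areas, we see that a disc $D(p',12r)$ with $p'\in\cP$ contains at most $4(12.5r)^2/(r^2/2)=m$ points of $\cP$. Hence $\cP$ can be colored with $m$ colors so that points of the same color are more than $12r$ apart.

Call $p\in\cN$ and $p'\in\cP$ \emph{adjacent} if there are points $b\in D(p,r/2)$ and $b'\in D(p',r)$ whose jets are at distance at most $r^3$. For $A\subseteq\cN$, let $\Gamma(A)\subseteq\cP$ be the set of points adjacent to some point of $A$, and let $E$ be the set of jets of $\bigcup_{p\in A}D(p,r/2)$. Every point of $P_r^\circ$ with jet in $E^{r^3}$ lies in a disc $D(p',r)$ with $p'\in\Gamma(A)$. By \eqref{domination},
\[
\tfrac12r^2\,\#A\leq\mu_{N_r}(E)\leq16\,\theta r^2\,\#\Gamma(A),
\]
that is, $\#\Gamma(A)\geq m\,\#A$.

Let $mN_r$ and $mP_r$ be the disjoint unions of $m$ copies of $N_r$ and of $P_r$. By Hall's theorem \cite{Hall}, the points of the $m$ copies of $\cN$ can be given pairwise distinct adjacent partners in $\cP$. We place a partner of color $i$ on the $i$th copy of $P_r$. The discs $D(p',6r)\subset mP_r$ around the partners are then pairwise disjoint.

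\emph{Step 3: bending.} Let $p'$ be the partner of $p$, and let $b,b'$ be as above. Take Euclidean coordinates $(z,x_3)$ centered at the image of $b'$, in which the normal at $b'$ is $e_3$. Neighborhoods of $b$ and $b'$ are graphs, with upward normals, of functions $u$ and $u'$ on $\{|z|<5r\}$ with uniformly bounded $C^3$ norms. Adjacency gives $|\nabla^i(u-u')(0)|\leq Cr^3$ for $i\leq2$. By Taylor's formula,
\[
|\nabla^i(u-u')|\leq Cr^{3-i}\quad\text{on }\{|z|<5r\},\qquad i=0,1,2 .
\]
Fix a smooth $\chi$ supported in $\{|z|<4\}$ and equal to $1$ on $\{|z|\leq3\}$. Replace $u'$ by
\[
u'+\chi(z/r)(u-u').
\]
This changes the immersion only in $D(b',5r)\subseteq D(p',6r)$, so it can be done for all partners at once.

Call the result $P_r'$. Its jets and area elements differ from those of $mP_r$ by $O(r)$. It is a patchwork by Stokes' theorem, because the change has compact support in the domain. The disc $D(p,r)\subseteq D(b,3r/2)$ lies in the graph of $u$ over $\{|z|<2r\}$. Therefore $P_r'$ contains an exact copy of each disc $D(p,r)$, with the same orientation, and these copies are pairwise disjoint in the domain of $P_r'$.

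\emph{Step 4: cutting.} Enumerate the net points of $mN_r$ as $p_1,p_2,\dots$, and let $E_i$ be the closure of $D(p_i,r)\setminus\bigcup_{l<i}D(p_l,r)$. Up to null sets, the $E_i$ form a partition of $mN_r$. Remove their copies from the domain of $P_r'$, and call the remainder $P_r''$. Then
\[
\Sigma_{P_r''}=\Sigma_{P_r'}-m\Sigma_{N_r},\qquad\mu_{P_r''}=\mu_{P_r'}-m\mu_{N_r}.
\]
The first identity shows that $P_r''$ is a patchwork. The second, together with \eqref{discr}, gives $(mq)^{-1}\mu_{P_r''}\wto\sigma-\tau$. Since $\spt\mu_{P_r''}\subseteq(\spt\sigma)^{Cr}$, the proof is complete.
\end{proof}

The constant $\theta$ can be removed by iteration.

\begin{proposition}\label{prop_subtract}
Let $\sigma\in\cC(Z)$ and let $\tau$ be an average of a closed surface. Assume that both have continuous densities and that $\sigma>\tau$ on $\spt\tau$. Then $\sigma-\tau\in\cC(Z)$.
\end{proposition}

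\begin{proof}
Let $\sigma_j=t_j\mu_{P_j}\wto\sigma$ be as in the definition of $\cC(Z)$. Choose compact subsets of the domains of the $P_j$ so large that their contributions $\sigma_j^\circ$ also converge to $\sigma$. Apply Lemma~\ref{lem_reg} on $Z^1$. For small $\delta$ we have $\cR_\delta\sigma>\tau$ on the compact set $\spt\tau$. Hence $\cR_\delta\sigma_j^\circ\geq\tau$ everywhere for large $j$. Lemma~\ref{lem_cut} now gives $\cR_\delta\sigma_j-\theta\tau\in\cC(Z^{2C\delta})$ for large $j$. Letting $j\to\infty$ and then $\delta\to0$, we obtain $\sigma-\theta\tau\in\cC(Z)$.

The pair $(\sigma-\theta\tau,(1-\theta)\tau)$ satisfies the hypotheses again. By induction, $\sigma-\tau+(1-\theta)^n\tau\in\cC(Z)$ for all $n$, and we let $n\to\infty$.
\end{proof}

Proposition~\ref{prop_subtract} reduces our problem to a linear one. We call $f\in C^\infty(U)$ a \emph{null Lagrangian on $U$} if $\int f\,\de\mu_M=0$ for every closed surface $M$ in $U$.

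\begin{proposition}\label{prop_linear}
Let $O\subseteq J$ be filled, let $U\Subset O$ be open, and let $\mu$ be a measure with compact support in $U$. If $\int f\,\de\mu=0$ for every null Lagrangian $f$ on $U$, then $\mu\in\cC(Z)$ for some compact $Z\subset O$.
\end{proposition}

\begin{proof}
Let $Z_1\subset O$ be a compact neighborhood of $\overline U$. By \eqref{filled}, $Z_1\subset\langle U_1\rangle$ for some open $U_1\Subset O$. Let $Z\subset O$ be a compact neighborhood of $\overline{U_1}$. Apply Lemma~\ref{lem_reg} on $Z$, with $\eps$ so small that $\cR_\eps$ sends measures on $U$ to measures on $Z_1$, and measures on $U_1$ to measures on $Z$.

The density $\cR_\eps\mu$ lies in the closed linear span, in $C(Z_1)$, of the densities $\cR_\eps\mu_M$ with $M$ a closed surface in $U$. Indeed, suppose that a signed measure $\lambda$ on $Z_1$ annihilates all of them. Then $f(\zeta)\coloneqq\int k_\eps(\zeta',\zeta)\,\de\lambda(\zeta')$ is a null Lagrangian on $U$, so that $\int\cR_\eps\mu\,\de\lambda=\int f\,\de\mu=0$. The claim follows from the Hahn--Banach theorem.

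For any closed surface $W$ in $U_1$, the density $\cR_\eps\mu_W$ is positive at the jets of $W$. Taking a finite union, we find such a $W$ with $\cR_\eps\mu_W>0$ on all of $Z_1$.

Let $\gamma>0$ be rational. By the claim, used with rational coefficients, there are closed surfaces $M,N$ in $U$ and a rational $t>0$ such that
\[
|\cR_\eps\mu-t\,\cR_\eps\mu_M+t\,\cR_\eps\mu_N|<\gamma\,\cR_\eps\mu_W\quad\text{on }Z_1 .
\]
Put $\sigma\coloneqq\cR_\eps(t\mu_M+\gamma\mu_W)$ and $\tau\coloneqq t\,\cR_\eps\mu_N$. Both are averages of closed surfaces, so $\sigma\in\cC(Z)$. Moreover $\sigma-\tau>\cR_\eps\mu\geq0$ on $Z_1\supseteq\spt\tau$. By Proposition~\ref{prop_subtract}, $\sigma-\tau\in\cC(Z)$. Since $|\sigma-\tau-\cR_\eps\mu|\leq2\gamma\,\cR_\eps\mu_W$ everywhere, we conclude by letting $\gamma\to0$ and then $\eps\to0$.
\end{proof}

It remains to describe the null Lagrangians. The arguments for this are classical, see \cite{BCO} for (i) and \cite{Rum}, \cite[Chapter~1]{BGG} for (ii). We give them because we need a local version.

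\begin{lemma}\label{lem_null}
Let $f$ be a null Lagrangian on $U$ and let $L>0$.
\begin{itemize}
\item[(i)] If, for a given $(x,y)$, the ball $\{(x,y,S):|S|<L\}$ is contained in $\langle U\rangle$, then $f$ is an affine function of $(S,\det S)$ on this ball.
\item[(ii)] If $\Omega'\subseteq\R^3$ is open and $V\coloneqq\{\zeta\in J_{\Omega'}:|S|<L\}\subseteq\langle U\rangle$, then $f=\langle\omega,\xi\rangle$ on $V$ for a smooth closed $2$-form $\omega$ on $\Omega'\times\Sph$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take a closed surface in $U$ with the jet $(x,y,S)$. Near that point, write it as the graph of a function $u$ over its tangent plane. Replace $u$ by $u-t\eps^2\psi(z/\eps)$, where $\psi\in C_c^\infty(\R^2)$. For small $t$ and $\eps$ the new surface is still in $U$. Subtracting the two integrals of $f$, dividing by $\eps^2$, and letting $\eps\to0$, we get
\[
\int_{\R^2}\big(f(x,y,S+t\nabla^2\psi)-f(x,y,S)\big)\,\de z=0 .
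\]
Thus the Hessian $B$ of $f(x,y,\cdot)$ at $S$ satisfies $\int B(\nabla^2\psi,\nabla^2\psi)\,\de z=0$. Choosing $\psi=n^{-2}\psi_0(z)\cos(n\,v\cdot z)$ and letting $n\to\infty$, we find $B(v\otimes v,v\otimes v)=0$ for all $v$.

A quadratic form on symmetric $2\times2$ matrices that vanishes on those of rank one is a multiple of the determinant. So $B=b(S)B^0$, where $B^0$ is the constant, nondegenerate Hessian of $\det$. The symmetry of third derivatives reads $\partial_ib\,B^0_{jl}=\partial_jb\,B^0_{il}$. Contracting in $j,l$ with the inverse of $B^0$ gives $3\partial_ib=\partial_ib$. Hence $b$ is constant, which proves (i).

(ii) By (i), $f=\langle\omega,\xi\rangle$ on $V$ for some smooth $2$-form $\omega$. Adding $\varphi\wedge\gamma$ to $\omega$, for a $1$-form $\gamma$, does not affect this identity. On the rank four bundle $\cD\coloneqq\ker\varphi$ the form $\de\varphi$ is symplectic, so that $\gamma\mapsto\de\varphi\wedge\gamma$ is an isomorphism from $\bigwedge^1\cD$ to $\bigwedge^3\cD$. We can therefore arrange that $\de\omega$ vanishes on $\cD$, that is, $\de\omega=\varphi\wedge\Psi$ for a $2$-form $\Psi$. Differentiating, we obtain $\de\varphi\wedge\Psi=0$ on $\cD$.

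Take a closed surface in $U$ through a given jet of $V$. Move it with normal speed $\psi$, supported where the jets lie in $V$. The form $\varphi$ takes the value $\psi$ on the velocity of the Gauss graph, and it vanishes on the Gauss graph itself. By Cartan's formula, the derivative of the integral of $f$ is the integral of $\psi\Psi$ over the Gauss graph. Since this derivative is zero for all $\psi$, we have $\langle\Psi,\xi\rangle=0$ on $V$.

For fixed $(x,y)$, the $2$-vectors $\xi$ with $|S|<L$ span a five-dimensional space, which is the kernel of $\de\varphi$ in $\bigwedge_2\cD$. Hence $\Psi$ is a multiple of $\de\varphi$ on $\cD$. This multiple is zero, because $\de\varphi\wedge\Psi=0$ on $\cD$. Thus $\de\omega=0$.
\end{proof}

\subsection{The characterization}
We can now answer the question of the introduction.

\begin{theorem}\label{thm_main}
Let $\Omega\subseteq\R^3$ be open and let $\mu$ be a measure with compact support in $J_\Omega$. The following are equivalent.
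\begin{itemize}
\item[(i)] $\mu$ is closed.
\item[(ii)] There are $\Sigma_j\in\cG(\Omega)$ and $t_j>0$ such that the measures $\mu_{\Sigma_j}$ are supported in a fixed compact subset of $J_\Omega$ and
\[
t_j\,I_f(\Sigma_j)\to\int f\,\de\mu\qquad\text{for every continuous }f\colon J_\Omega\to\R .
\]
\end{itemize}
In {\rm(ii)} the $\Sigma_j$ can be taken to be the currents of patchworks.
\end{theorem}

\begin{proof}
By \eqref{current}, (ii) implies (i). Assume (i). Choose an open set $\Omega'\Subset\Omega$ with smooth boundary such that $\spt\mu\subset J_{\Omega'}$. With real coefficients,
\[
H_2(\Omega'\times\Sph)\simeq H_2(\Omega')\oplus\big(H_0(\Omega')\otimes H_2(\Sph)\big).
\]
The Gauss graphs of small spheres, one in each component of $\Omega'$, span the second summand. By Alexander duality, the components of $\partial\Omega'$, pushed slightly inwards, span $H_2(\Omega')$. We thus have closed surfaces $M_1,\dots,M_n\subset\Omega'$ whose Gauss graphs span $H_2(\Omega'\times\Sph)$.

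Take $L$ so large that $V\coloneqq\{\zeta\in J_{\Omega'}:|S|<L\}$ contains $\spt\mu$ and the jets of all the $M_i$. By \eqref{filled}, $\overline V\subset\langle U\rangle$ for some open $U\Subset J_\Omega$. Let $f$ be a null Lagrangian on $U$, and let $\omega$ be the closed form given by Lemma~\ref{lem_null}(ii). Its periods $\Sigma_{M_i}(\omega)=\int f\,\de\mu_{M_i}$ vanish, so $\omega$ is exact by de Rham's theorem. Multiplying a primitive by a cut-off function and using \eqref{closed}, we obtain $\int f\,\de\mu=0$. Now (ii) follows from Proposition~\ref{prop_linear} with $O=J_\Omega$.
\end{proof}

In dual form, the theorem says that every linear integral inequality for closed special generalized Gauss graphs has a proof by calibration.

\begin{corollary}\label{cor_dual}
Let $f\colon J_\Omega\to\R$ be continuous. Then $I_f(\Sigma)\geq0$ for all $\Sigma\in\cG(\Omega)$ with bounded curvature if and only if, for every compact $Z\subset J_\Omega$ and every $\eps>0$, there is a smooth $1$-form $\omega$ such that $f+\eps>\langle\de\omega,\xi\rangle$ on $Z$.
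\end{corollary}

\begin{proof}
The condition is sufficient by \eqref{current}. If it fails for some $Z$ and $\eps$, then the affine space of the functions $f+\eps-\langle\de\omega,\xi\rangle$ misses the open cone of positive functions in $C(Z)$. Separating the two sets, we get a nonzero closed measure $\mu$ on $Z$ with $\int(f+\eps)\,\de\mu\leq0$. Theorem~\ref{thm_main} then provides $\Sigma$ with bounded curvature and $I_f(\Sigma)<0$.
\end{proof}

\subsection{Prescribing the principal curvatures}
We next construct explicit closed measures. Let $B_R\subset\R^3$ be the open ball of radius $R$ centered at the origin.

\begin{lemma}\label{lem_explicit}
Let $\fp$ be a compactly supported probability measure on $\{\kappa_1\geq\kappa_2\}\subset\R^2$. There is a constant $C$ such that, for every $R>12$, there is a closed probability measure $\mu_R$ supported in $J_{B_R}$ with
\[
\kappa_\#\mu_R=(1-\eps_R)\fp+\eps_R\fp_R,\qquad0\leq\eps_R\leq\frac CR,\qquad\Big|\int x\cdot y\,\de\mu_R\Big|\leq C,
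\]
where $\fp_R$ is a probability measure on $[0,1]^2$.
\end{lemma}

\begin{proof}
Let $\fp^y$ be the law of the element of $\Sym(y^\perp)$ whose eigenvalues have law $\fp$ and whose eigenframe is independent and uniformly distributed. The mean of $(S,\det S)$ under $\fp^y$ is $(\frac h2\mathrm I_y,k)$, where $\mathrm I_y$ is the identity of $y^\perp$ and the numbers $h,k$ do not depend on $y$. For $i=1,2,3$, let $\delta_i^y$ be the Dirac mass at $\mathrm I_y/i$. Choose $c_1,c_2,c_3\in\R$ such that
\[
\sum_{i=1}^3c_i\,(1,i^{-1},i^{-2})=(1,h/2,k).
\]
Then $\fp^y-\sum_ic_i\delta_i^y$ annihilates all affine functions of $(S,\det S)$.

If $w$ is a bounded, compactly supported Borel function, the signed measure $w(x-iy)\,\delta_i^y\,\de x\,\de\cH^2(y)$ satisfies \eqref{closed}. Indeed, it is a superposition of jet measures of spheres of radius $i$.

Now put $\rho(x)\coloneqq(1-2|x|/R)^+$ and $w\coloneqq6R^{-1}\max_i|c_i|\,\mathbf 1_{B_{R/2+3}}$, and consider
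\[
\Big[\rho(x)\,\fp^y+\sum_{i=1}^3\Big(c_i\big(\rho(x-iy)-\rho(x)\big)+w(x-iy)\Big)\delta_i^y\Big]\,\de x\,\de\cH^2(y).
\]
This measure satisfies \eqref{closed} by the two observations above. It is positive, because $|\rho(x-iy)-\rho(x)|$ is at most $6/R$ and vanishes unless $|x-iy|<R/2+3$. It is supported in $\{|x|\leq R/2+6\}$.

The first term has mass proportional to $R^3$, its principal curvatures have law $\fp$, and the integral of $x\cdot y$ against it is zero. The second term has mass at most $CR^2$. Normalizing, we obtain $\mu_R$.
\end{proof}

\begin{theorem}\label{thm_law}
For every compactly supported probability measure $\fp$ on $\{\kappa_1\geq\kappa_2\}$ there are nonzero $\Sigma_j\in\cG(\R^3)$ such that
\[
\frac1{\cA(\Sigma_j)}\int g(\kappa_1,\kappa_2)\,\de\mu_{\Sigma_j}\to\int g\,\de\fp
\]
for every continuous $g$ with polynomial growth.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem_explicit}, $\int g(\kappa)\,\de\mu_R\to\int g\,\de\fp$ as $R\to\infty$ for every continuous $g$. Apply Theorem~\ref{thm_main} to each $\mu_R$; taking $f=1$ shows that the $t_j$ can be replaced by the inverse areas. Then choose a diagonal sequence for a countable dense subset of $C_c(\R^2)$ together with the functions $|\kappa|^n$, $n\in\mathbb N$.
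\end{proof}

\section{Lower semicontinuity and the Lavrentiev gap}\label{sec:appl}

\subsection{Lower semicontinuous functionals}
A function $g$ on $\Sym(y^\perp)$ is \emph{polyconvex} if $g(S)=\tilde g(S,\det S)$ for a convex function $\tilde g\colon\Sym(y^\perp)\times\R\to\R$. The bound on $|\xi|^2$ in the next statement is the one in Delladio's compactness theorem.

\begin{theorem}\label{thm_lsc}
Let $f\colon J_\Omega\to\R$ be continuous and bounded from below. The following are equivalent.
\begin{itemize}
\item[(i)] $f(x,y,\cdot)$ is polyconvex for every $(x,y)\in\Omega\times\Sph$.
\item[(ii)] $I_f(\Sigma)\leq\liminf_jI_f(\Sigma_j)$ whenever $\Sigma_j,\Sigma\in\cG(\Omega)$ are supported in a fixed compact subset of $\Omega\times\Sph$, $\Sigma_j\wto\Sigma$, and $\sup_j\int|\xi|^2\,\de\mu_{\Sigma_j}<\infty$.
\item[(iii)] The inequality in {\rm(ii)} holds when, in addition, the $\Sigma_j$ have uniformly bounded curvature and $\Sigma$ is an integer multiple of the Gauss graph of a smoothly embedded sphere.
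\end{itemize}
\end{theorem}

\begin{proof}
That (i) implies (ii) is the usual Young measure argument. Pass to a subsequence that realizes the lower limit and along which $\mu_{\Sigma_j}$ converges narrowly to some $\mu$. Since $\xi$ is uniformly integrable, \eqref{current} gives $\int\langle\omega,\xi\rangle\,\de\mu=\int\langle\omega,\xi\rangle\,\de\mu_\Sigma$ for all $\omega$. So $\mu$ and $\mu_\Sigma$ have the same marginal in $(x,y)$ and the same conditional means of $(S,\det S)$. The conditional measures of $\mu_\Sigma$ are Dirac masses. By Jensen's inequality, $I_f(\Sigma)\leq\int f\,\de\mu\leq\liminf_jI_f(\Sigma_j)$.

Clearly (ii) implies (iii). Suppose now that $g\coloneqq f(x_0,y_0,\cdot)$ is not polyconvex. We show that (iii) fails. We may assume that $x_0=0$ and $y_0=e_3$.

\emph{Step 1: a test measure.} The convex hull of the points $(S,\det S)$ is the whole space, as one sees from the pairs $S\pm t\,\mathrm I$ and $S\pm t\diag(1,-1)$. Taking the infimum over finite convex combinations, we define a finite convex function
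\[
\tilde g(Y)\coloneqq\inf\Big\{\sum_i\lambda_ig(S_i):\sum_i\lambda_i(S_i,\det S_i)=Y\Big\}.
\]
As $g$ is not polyconvex, $\tilde g(S_0,\det S_0)<g(S_0)$ for some $S_0$. Since $\det(S_0+S)-\det S$ is affine in $S$, there is a finitely supported probability measure $\fp$ with
\begin{equation}\label{test}
\int S\,\de\fp=0,\qquad\int\det S\,\de\fp=0,\qquad\int g(S_0+S)\,\de\fp<g(S_0).
\end{equation}

\emph{Step 2: a periodic patchwork.} Let $X=\T\times\R$, let $T$ be the flat torus $\T\times\{0\}$ with normal $e_3$, and put $\mu\coloneqq\cH^2|_T\otimes\delta_{e_3}\otimes\fp$. Take $L$ with $\spt\fp\subset\{|S|<L\}$. By \eqref{filled}, there is an open $U\Subset J^+$ such that $\langle U\rangle$ contains $T\times\{e_3\}\times\{|S|\leq L\}$. By Lemma~\ref{lem_null}(i) and \eqref{test}, a null Lagrangian on $U$ has the same integral against $\mu$ as against $\mu_T$, namely zero. Proposition~\ref{prop_linear} gives patchworks $P_n$, with jets in a fixed compact subset of $J^+$, such that $t_n\mu_{P_n}\wto\mu$.

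Each $P_n$ is locally the graph of a function $w(z)$. We use $(z,w,p,A)=(z,w,\nabla w,\nabla^2w)$ as coordinates on $J^+$, so that $S=-A$ where $p=0$. The measure $\lambda_n\coloneqq y_3\mu_{P_n}$ corresponds to $\de z$ on each sheet. By the constancy theorem, almost every $z\in\T$ is covered by the same number $Q_n$ of sheets. Hence $\lambda_n$ has mass $Q_n$, and $\lambda_n/Q_n\wto\mu$. By \eqref{test} we can fix $n$, which we drop from the notation, so that
\begin{equation}\label{cell}
\int\big(g(S_0-A)-g(S_0)\big)\,\de\lambda<0 .
\end{equation}

\emph{Step 3: oscillation.} Let $M\subset\Omega$ be a smoothly embedded sphere having the jet $(0,e_3,S_0)$. Near the origin it is the graph of a function $u$ over a disc $D$. Let $\chi\in C_c^\infty(D;[0,1])$. Lift $P$ periodically to $\R^3$ and replace each local sheet $w$ by the function
\[
u_j(z)\coloneqq u(z)+j^{-2}\chi(z)\,w(jz),\qquad z\in D .
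\]
The triple $(z,u_j,\nabla u_j)$ is the image of $(jz,w(jz),\nabla w(jz))$ under a smooth map that does not depend on the sheet. Therefore the Gauss graphs of the new sheets add up to a current without boundary over $D$. Outside $\spt\chi$ this current equals $Q$ times the Gauss graph of $u$. Completing it with $Q$ copies of the rest of $M$, we obtain $\Sigma_j\in\cG(\Omega)$ for large $j$.

The $\Sigma_j$ have bounded mass and uniformly bounded curvature, and their supports converge to the Gauss graph of $M$. By the constancy theorem \cite[4.1.31]{Fed}, every limit point is a multiple of $\Sigma_M$. Looking at the unchanged part of $M$, we conclude that $\Sigma_j\wto Q\Sigma_M$.

Let $\tilde f(z,w,p,A)$ be the product of $f$ and $\sqrt{1+|p|^2}$. We have $\nabla^2u_j(z)=\nabla^2u(z)+\chi(z)\nabla^2w(jz)+O(1/j)$. By periodicity, $I_f(\Sigma_j)-I_f(Q\Sigma_M)$ converges to
\[
\int_D\int\Big(\tilde f\big(z,u,\nabla u,\nabla^2u+\chi A\big)-\tilde f\big(z,u,\nabla u,\nabla^2u\big)\Big)\,\de\lambda\,\de z ,
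\]
where $u$ and $\chi$ are evaluated at $z$, and $\lambda$ acts on the variable $A$ only. The inner integral is bounded near the origin independently of $\chi$, and it vanishes where $\chi=0$. By \eqref{cell}, it is less than a negative constant where $\chi=1$ and $z$ is small. Choose $\chi$ supported in a small disc around the origin and equal to $1$ on most of it. Then the limit is negative, and (iii) fails.
\end{proof}

\begin{corollary}
Let $f$ be as in Theorem~\ref{thm_lsc}, and assume that $f(x,y,S)=o(|S|^2)$ as $|S|\to\infty$ for every $(x,y)$. Then conditions {\rm(i)--(iii)} hold if and only if every $f(x,y,\cdot)$ is convex.
\end{corollary}

\begin{proof}
If $g$ is polyconvex, then for every $S_0$ there are $B$ and $b$ such that $g(S_0+S)\geq g(S_0)+B\cdot S+b\det S$ for all $S$. Take $S=t\,\mathrm I$ and $S=t\diag(1,-1)$, and let $t\to\infty$. Subquadratic growth forces $b=0$, so $g$ is convex. The converse is obvious.
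\end{proof}

\begin{remark}
Quasiconvexity, which is the natural condition for single-valued graphs, is not enough. The integrand $\kappa_1^+\kappa_2^+$ is quasiconvex on symmetric matrices, by a theorem of \v Sver\'ak \cite{Sve}. It is not polyconvex: it vanishes on the support of $\frac38\delta_{\diag(4,0)}+\frac38\delta_{\diag(0,4)}+\frac14\delta_{-2\mathrm I}$, under which $(S,\det S)$ has mean $(\mathrm I,1)$. Hence $\int\kappa_1^+\kappa_2^+$ is not lower semicontinuous on $\cG(\Omega)$, even under a uniform bound on the curvature.
\end{remark}

\subsection{The constrained minimization problem}
For regular surfaces Theorem~\ref{thm_law} fails, in the following quantitative way.

\begin{lemma}\label{lem_smooth}
Let $k>0$ and $h^2>4k$. There is $\delta_0=\delta_0(h,k)>0$ such that every compact oriented surface $M$ without boundary, $C^2$-immersed in $\R^3$, satisfies
\[
\int_M\big((H-h)^2+(K-k)^2\big)\,\de\cH^2\geq\delta_0\,\cA(M).
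\]
\end{lemma}

\begin{proof}
By additivity and approximation, we may assume that $M$ is connected and smooth. Let $a$ be its area and $\Delta$ the left-hand side. We may also assume that $\Delta\leq k^2a/4$. The Gauss--Bonnet theorem then gives
\[
4\pi\geq\int_MK\geq ka-\sqrt{a\Delta}\geq\frac{ka}2 .
\]
Hence $a\leq8\pi/k$ and $\int_M|H|\leq(|h|+k/2)\,8\pi/k$. By Topping's theorem \cite{Top}, the diameter of a connected closed immersed surface is at most an absolute constant times $\int_M|H|$. After a translation, the function $s\coloneqq x\cdot\nu$ is thus bounded by a constant depending only on $h$ and $k$.

The Minkowski formulas state that $\int_M(Hs-2)=0$ and $\int_M(2Ks-H)=0$. They follow from Stokes' theorem applied to $\det(x,\nu,\de x)$ and $\det(x,\nu,\de\nu)$. Multiplying the first by $2k$ and the second by $-h$, and adding, we get
\[
(h^2-4k)\,a=\int_M\big(2hs\,(K-k)-(2ks+h)(H-h)\big)\leq C(h,k)\sqrt{a\Delta},
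\]
which is the claim.
\end{proof}

Assume \eqref{constants} and $H_0\neq0$, and fix $k,\ell>0$. We consider the class
\[
\cX(R,a)\coloneqq\Big\{\Sigma\in\cG(\R^3):\ \spt\Sigma\subseteq\overline B_R\times\Sph,\ \int K^2\,\de\mu_\Sigma\leq k^2a,\ \cA(\Sigma)=a,\ \cV(\Sigma)=\ell a\Big\}.
\]
This is the class $\cX^*_{A,c;a,v}$ of \cite{KLM} with $A=\overline B_R$, $c=k^2a$, and $v=\ell a$. By \cite[Theorem~4.9]{KLM}, $\cE$ has a minimizer in it whenever it is nonempty and $a\geq36\pi\ell^2$.

We call an element \emph{regular} if it is the Gauss graph of a $C^2$ immersion of a compact oriented surface without boundary, with any genus and any number of components. Let $\fm(R,a)$ be the infimum of $\cE$ on $\cX(R,a)$, and let $\fm^{\rm reg}(R,a)$ be its infimum on the regular elements. Finally, put
\[
e(t)\coloneqq\alpha_H\big[(2\sqrt{t^+}-|H_0|)^+\big]^2-\alpha_Kt,\qquad k_*\coloneqq\Big(\frac{2\alpha_HH_0}{4\alpha_H-\alpha_K}\Big)^2,\qquad k_0\coloneqq\min\{k,k_*\}.
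\]
Observe that $4k_*>H_0^2$, and that $4k<H_0^2$ is the same as $16c<H_0^4a$.

\begin{theorem}\label{thm_gap}
There are constants $C,R_0,\delta>0$, depending only on $\alpha_H,\alpha_K,H_0,k,\ell$, with the following property. For every $R\geq R_0$ there is $a_0(R)$ such that, for all $a\geq a_0(R)$, the class $\cX(R,a)$ contains regular elements and
\begin{equation}\label{asymptotics}
e(k_0)\leq\frac{\fm(R,a)}a\leq e(k_0)+\frac CR .
\end{equation}
Moreover, for these $R$ and $a$, the following alternative holds.
\begin{itemize}
\item[(i)] If $4k\geq H_0^2$, then $\fm^{\rm reg}(R,a)$ also satisfies \eqref{asymptotics}.
\item[(ii)] If $4k<H_0^2$, then
\[
\fm^{\rm reg}(R,a)\geq\fm(R,a)+\delta a .
\]
In particular no minimizer is regular. Every minimizer $\Sigma$ satisfies
\[
\frac1a\int\big((H-H_0)^2+(K-k)^2\big)\,\de\mu_\Sigma\leq\frac CR .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the lower bound.} Since $H^2\geq4K$, the integrand of $\cE$ is at least $e(K)$. We have $e'(t)=-\alpha_K$ for $t\leq H_0^2/4$, and $e'(t)=\alpha_H(4-2|H_0|/\sqrt t)-\alpha_K$ for $t\geq H_0^2/4$. So $e$ is convex and has its minimum at $k_*$. For $\Sigma\in\cX(R,a)$, the mean of $K$ is at most $k$. Jensen's inequality gives $\cE(\Sigma)\geq e(k_0)a$.

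\emph{Step 2: a building block.} For large $R$ there is $\Sigma_R\in\cG(B_R)$, with area $a_R>0$, such that
\begin{equation}\label{block}
\cE(\Sigma_R)\leq\Big(e(k_0)+\frac{C_1}R\Big)a_R,\qquad\int K^2\,\de\mu_{\Sigma_R}\leq\Big(k^2+\frac{C_1}R\Big)a_R,\qquad|\cV(\Sigma_R)|\leq C_1a_R,
\end{equation}
where $C_1$ does not depend on $R$. If $4k\geq H_0^2$, take the round sphere with $K=k_0$, oriented so that $H$ has the sign of $H_0$. If $4k<H_0^2$, then $k_0=k$ and $e(k_0)=-\alpha_Kk$. In this case let $\fp$ be the Dirac mass at the pair of real numbers with sum $H_0$ and product $k$, and apply Theorem~\ref{thm_main} to the measure $\mu_R$ of Lemma~\ref{lem_explicit}.

\emph{Step 3: the constraints.} Put $\Lambda\coloneqq\max\{12(\ell+C_1),(C_1+1)/k^2\}$, and let $R>\max\{2\Lambda,12\}$. Take $n\coloneqq\lfloor(1-\Lambda/R)a/a_R\rfloor$ copies of $\Sigma_R$. For large $a$, the missing area $a'\coloneqq a-na_R$ and the missing volume $v'\coloneqq\ell a-n\cV(\Sigma_R)$ satisfy
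\[
\frac{\Lambda a}R\leq a'\leq\frac{2\Lambda a}R,\qquad|v'|\leq(\ell+C_1)a\leq\frac{Ra'}{12}.
\]
For large $a$ we can also write $a'=4\pi n'r^2$, with $n'\in\mathbb N$ and $r\in[R/2,R]$. Add $n'$ outward oriented spheres of radius $r\cos t$ and $n'$ inward oriented spheres of radius $r\sin t$, all centered at the origin. Their total area is $a'$, and their total volume is $\frac13a'r(\cos^3t-\sin^3t)$. Since $\cos^3\frac\pi6-\sin^3\frac\pi6>\frac12$, this volume equals $v'$ for some $t\in[\frac\pi6,\frac\pi3]$.

The added spheres have radii at least $R/4$. The resulting current $\Sigma$ therefore satisfies
\[
\frac1a\int K^2\,\de\mu_\Sigma\leq\Big(k^2+\frac{C_1}R\Big)\Big(1-\frac\Lambda R\Big)+\frac{256}{R^4}\leq k^2 .
\]
Thus $\Sigma\in\cX(R,a)$, and $\cE(\Sigma)\leq(e(k_0)+C/R)a$ by \eqref{block} and the bound on $a'$. This proves \eqref{asymptotics}. It also proves (i), because in that case $\Sigma$ is a sum of round spheres. In either case, the same construction with a round sphere of Gaussian curvature $k_0$ as the block shows that regular elements exist.

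\emph{Step 4: the gap.} Let $4k<H_0^2$ and $\Sigma\in\cX(R,a)$. The constraint on $K^2$ gives $\int(K-k)^2\,\de\mu_\Sigma\leq2k^2a-2k\int K\,\de\mu_\Sigma$. Hence
\begin{equation}\label{deficit}
\cE(\Sigma)\geq e(k_0)a+\int\Big(\alpha_H(H-H_0)^2+\frac{\alpha_K}{2k}(K-k)^2\Big)\,\de\mu_\Sigma .
\end{equation}
Together with \eqref{asymptotics}, this gives the estimate for minimizers. For regular $\Sigma$, \eqref{deficit} and Lemma~\ref{lem_smooth} give $\cE(\Sigma)\geq(e(k_0)+2\delta)a$, where $2\delta\coloneqq\delta_0(H_0,k)\min\{\alpha_H,\alpha_K/(2k)\}$. It remains to take $R_0\geq C/\delta$.
\end{proof}

We end with a remark on why the regular and the generalized theory differ.

\begin{remark}
Let $k>0$ and $h^2>4k$. The inequality of Lemma~\ref{lem_smooth} is linear in the jet measure and holds for all closed surfaces, but by Theorem~\ref{thm_law} it fails in $\cG(\R^3)$. Therefore it has no proof by calibration in the sense of Corollary~\ref{cor_dual}, and patchworks cannot be replaced by closed surfaces in Theorem~\ref{thm_main}. The Minkowski formulas used in the proof of the lemma remain valid in $\cG(\R^3)$, being instances of \eqref{closed}. What is lost is the splitting into components of bounded size, which came from the Gauss--Bonnet bound $\int K\leq4\pi$.
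\end{remark}

\begin{thebibliography}{KLM24}

\bibitem[AST90]{AST} G.~Anzellotti, R.~Serapioni, and I.~Tamanini. Curvatures, functionals, currents. \emph{Indiana Univ. Math. J.}, 39:617--669, 1990.

\bibitem[BCO81]{BCO} J.~M. Ball, J.~C. Currie, and P.~J. Olver. Null Lagrangians, weak continuity, and variational problems of arbitrary order. \emph{J. Funct. Anal.}, 41:135--174, 1981.

\bibitem[Ber08]{Ber} P.~Bernard. Young measures, superposition and transport. \emph{Indiana Univ. Math. J.}, 57:247--275, 2008. arXiv:math/0701451.

\bibitem[BGG03]{BGG} R.~Bryant, P.~Griffiths, and D.~Grossman. \emph{Exterior Differential Systems and Euler--Lagrange Partial Differential Equations}. University of Chicago Press, 2003.

\bibitem[BI04]{BI} D.~Burago and S.~Ivanov. Gaussian images of surfaces and ellipticity of surface area functionals. \emph{Geom. Funct. Anal.}, 14:469--490, 2004.

\bibitem[BLS20]{BLS} K.~Brazda, L.~Lussardi, and U.~Stefanelli. Existence of varifold minimizers for the multiphase Canham--Helfrich functional. \emph{Calc. Var. Partial Differential Equations}, 59, 2020. arXiv:1912.02614.

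\bibitem[Can70]{Can} P.~B. Canham. The minimum energy of bending as a possible explanation of the biconcave shape of the human red blood cell. \emph{J. Theoret. Biol.}, 26:61--81, 1970.

\bibitem[CV13]{CV} R.~Choksi and M.~Veneroni. Global minimizers for the doubly-constrained Helfrich energy: the axisymmetric case. \emph{Calc. Var. Partial Differential Equations}, 48:337--366, 2013.

\bibitem[Del97]{Del} S.~Delladio. Special generalized Gauss graphs and their application to minimization of functionals involving curvatures. \emph{J. Reine Angew. Math.}, 486:17--43, 1997.

\bibitem[DFS11]{DFS} C.~De~Lellis, M.~Focardi, and E.~N. Spadaro. Lower semicontinuous functionals for Almgren's multiple valued functions. \emph{Ann. Acad. Sci. Fenn. Math.}, 36:393--410, 2011.

\bibitem[DLY24]{DLY} A.~De~Rosa, Y.~Lei, and R.~Young. Construction of fillings with prescribed Gaussian image and applications. arXiv:2401.10858.

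\bibitem[dPT21]{dPT} \'A.~del Pino and L.~Toussaint. Wrinkling $h$-principles for integral submanifolds of jet spaces. arXiv:2112.14720.

\bibitem[dR84]{dR} G.~de~Rham. \emph{Differentiable Manifolds}. Springer, 1984.

\bibitem[Fed69]{Fed} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem[Hal35]{Hall} P.~Hall. On representatives of subsets. \emph{J. London Math. Soc.}, 10:26--30, 1935.

\bibitem[Hel73]{Hel} W.~Helfrich. Elastic properties of lipid bilayers: theory and possible experiments. \emph{Z. Naturforsch. C}, 28:693--703, 1973.

\bibitem[KLM24]{KLM} A.~Kubin, L.~Lussardi, and M.~Morandotti. Direct minimization of the Canham--Helfrich energy on generalized Gauss graphs. \emph{J. Geom. Anal.}, 34, 2024.

\bibitem[Ma\~n96]{Man} R.~Ma\~n\'e. Generic properties and problems of minimizing measures of Lagrangian systems. \emph{Nonlinearity}, 9:273--310, 1996.

\bibitem[MS20]{MS} A.~Mondino and C.~Scharrer. Existence and regularity of spheres minimising the Canham--Helfrich energy. \emph{Arch. Ration. Mech. Anal.}, 236:1455--1485, 2020.

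\bibitem[Rum94]{Rum} M.~Rumin. Formes diff\'erentielles sur les vari\'et\'es de contact. \emph{J. Differential Geom.}, 39:281--330, 1994.

\bibitem[RZ14]{RZ} R.~Rios-Zertuche. Polygonal approximations of closed parametric varifolds. arXiv:1409.1205.

\bibitem[\v Sve92]{Sve} V.~\v Sver\'ak. New examples of quasiconvex functions. \emph{Arch. Rational Mech. Anal.}, 119:293--300, 1992.

\bibitem[Top08]{Top} P.~Topping. Relating diameter and mean curvature for submanifolds of Euclidean space. \emph{Comment. Math. Helv.}, 83:539--546, 2008.

\end{thebibliography}

\end{document}
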